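# Cones Without Communities, and What One (class) SVM Finds in Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure nodes sit at the corners of a cone, mixed nodes sit between them, and a one-class SVM tells them apart. This picture underlies the SVM-cone algorithm of Mao, Sarkar and Chakrabarti. We show that it also appears when there are no communities. In a broad class of random graphs with bounded expected degrees, including Erdős–Rényi graphs, *every* normalized row of the top $K$ eigenvectors lies within $n^{-c\log\log n}$ of an exact cone with $K$ pure nodes. The SVM finds this cone with asymptotically the largest possible margin. For Erdős–Rényi graphs and symmetric blockmodels we also determine the output. The corners are the nodes of highest degree, and the memberships are weighted counts of shortest paths to them. We derive the limiting distribution of these memberships. It does not depend on the true community unless the fraction of edges between communities is $O(1/\log n)$.

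## 1 Introduction

Overlapping clustering describes each node of a network by a vector of community weights. Many methods for estimating these weights rest on one geometric fact. In the degree-corrected mixed membership blockmodel [11] and its relatives [17], the rows of the population eigenvector matrix lie in a cone, and nodes with a single community lie on its corner rays. Mao, Sarkar and Chakrabarti [14] showed that once the rows are scaled to unit length, the corners are the support vectors of a one-class SVM. Their algorithm, SVM-cone, needs every normalized empirical row to be within a small distance $\epsilon$ of the cone. When the expected degrees, of order $n\rho$, exceed a suitable power of $\log n$, they prove $\epsilon=\tilde O((n\rho)^{-1/2})$.

So communities produce a cone. In this paper we ask about the converse: *if the SVM finds a cone, are there communities?* The question is most pressing for sparse graphs. The real networks in [14] have average degrees between 2.6 and 8.9, far below the range of the theory. More generally, radial streaks in eigenvector plots are often read as a sign of latent structure [15, 16], and normalizing such streaks sometimes does separate real communities [5].

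Much is known about the top of a sparse adjacency spectrum. The largest eigenvalues come from nodes of high degree [12, 6], which is why ordinary spectral clustering breaks down [13]. Alt, Ducatez and Knowles [3, 4] proved that the corresponding eigenvectors are localized when the average degree grows slowly. Buc-d'Alché and Knowles [8] prove semilocalization for inhomogeneous graphs. The closest work to ours is that of Hiesmayr and McKenzie [10], on Erdős–Rényi graphs of constant average degree. They show that each top eigenvector has an entry close to $2^{-1/2}$ at one hub. They also give its eigenvalue precisely, and its $\ell_2$ mass at each fixed distance from the hub.

These results do not settle our question. Localization says that almost all rows of the eigenvector matrix are close to zero, but SVM-cone divides each row by its length. A typical row turns out to have length $n^{-\Theta(\log\log n)}$, so even a polynomially small additive error would leave its direction undetermined. Moreover, a single badly placed point can change the solution of the SVM. We need bounds on the *relative* error of *every* row.

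Our idea is to use positivity. Deleting $K$ hubs pushes the spectral radius below the $K$-th eigenvalue. Each top eigenvector is then a combination of $K$ convergent sums over walks, one from each hub, and these sums are non-negative. We show that all coefficients but one are extremely small, and that the sums depend only mildly on the eigenvalue. This gives a cone with $\epsilon=n^{-c\log\log n}$. By comparison, the bound for real communities quoted above never falls below order $n^{-1/2}$.

We then evaluate the sums at typical nodes. This gives the entries of the localized eigenvectors up to a factor $1+o(1)$ at distances of order $\log n$ from the hub, and with them the distribution of the estimated memberships.

Three tools are borrowed. The expansion of a resolvent over self-avoiding paths is standard for random operators [2]. So is anti-concentration through Sperner's theorem [1]. Distances in random graphs are classically studied by growing two branching processes until they meet [9].

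## 2 Proposed work

Let $\mathbf A$ be the adjacency matrix of a graph on $n$ nodes, with independent edges $\mathbf A_{ij}\sim\mathrm{Bernoulli}(\mathbf P_{ij})$ for $i<j$. We fix $K\ge2$ and make the following assumption throughout.

**Assumption 2.1.** There are constants $C_0$ and $1<d_-\le d$ such that, for all $i,j$,
$$n^{-1.1}\le \mathbf P_{ij}\le C_0/n,\qquad d_-\le \textstyle\sum_j\mathbf P_{ij}\le d .$$

We assume nothing about the rank of $\mathbf P$ or about pure nodes. The matrix may be constant, or it may come from a mixed membership model.

Let $\lambda_1\ge\dots\ge\lambda_K$ be the largest eigenvalues of $\mathbf A$, with unit eigenvectors $v_1,\dots,v_K$. Put $\hat{\mathbf E}=\mathrm{diag}(\lambda_k)$ and $\hat{\mathbf V}=[v_1,\dots,v_K]$, and write $\hat{\mathbf v}_i$ for row $i$ of $\hat{\mathbf V}$. Zero rows are discarded. For network models, the algorithm of [14] is as follows.

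> **Algorithm 1 (SVM-cone [14]).** Input: $\hat{\mathbf V}$, $\hat{\mathbf E}$ and a width $\delta\ge0$.
> 1. Set $\hat{\mathbf y}_i=\hat{\mathbf v}_i/\|\hat{\mathbf v}_i\|$.
> 2. Let $(\hat{\mathbf w},\hat b)$ maximize $b$ subject to $\|\mathbf w\|\le1$ and $\mathbf w^T\hat{\mathbf y}_i\ge b$ for all $i$.
> 3. Split the points with $\hat{\mathbf w}^T\hat{\mathbf y}_i\le\hat b+\delta$ into $K$ clusters. Let $\hat{\mathbf Y}_*$ have one row from each.
> 4. Set $\hat{\mathbf D}=\mathrm{diag}(\hat{\mathbf Y}_*\hat{\mathbf E}\hat{\mathbf Y}_*^T)^{1/2}$. The memberships $\hat{\boldsymbol\theta}_i$ are the rows of $\hat{\mathbf V}\hat{\mathbf Y}_*^{-1}\hat{\mathbf D}$, scaled to unit $\ell_1$ norm. The connection matrix is $\hat{\mathbf B}=\hat{\mathbf D}^{-1}\hat{\mathbf Y}_*\hat{\mathbf E}\hat{\mathbf Y}_*^T\hat{\mathbf D}^{-1}$.

Take some linearly independent unit vectors, called corners. We say that a family of nonzero vectors forms an *$\epsilon$-cone* if, after normalization, each can be moved by at most $\epsilon$ to a unit vector in the cone of the corners, in such a way that every corner is occupied. This is the input of the empirical cone problem in [14].

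**Problem 1 (Converse cone problem).** Can the rows of $\hat{\mathbf V}$ form an $o(1)$-cone that does not come from $\mathbf P$? If so, what does Algorithm 1 return?

**Notation.** Let $L=\log n/\log d$ and $\ell=\log\log n$. Let $m_t$ be the expected number of nodes of degree at least $t$, and let $\Delta$ be the largest integer with $m_\Delta\ge\log n$. We will see that $\Delta\sim\log n/\ell$. The scale of our errors is
$$\xi=\Delta^{-L/2}=n^{-(1+o(1))\,\ell/(2\log d)} .$$
"With high probability" (whp) means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

### 2.1 The Phantom Cone

We first attach a node to each eigenvector.

**Lemma 2.1 (Each eigenvector has its own hub).** *Fix $\eta\in(0,0.01]$. Whp there is a set $H=\{h_1,\dots,h_K\}$ of nodes of degree $(1+o(1))\Delta$ with the following properties. Each $\lambda_k$ is simple and equals $(1+o(1))\sqrt\Delta$. With a suitable choice of signs,*
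$$v_k(h_k)=2^{-1/2}+o(1),\qquad |v_k(h_j)|\le n^C\xi^{1-3\eta}\quad(j\ne k).$$
*Finally, the graph with $H$ deleted has spectral radius less than $\lambda_K$.*

We call the $h_k$ *hubs* and keep this choice of signs. Give a walk of length $t$ the weight $z^{-t}$. Let $\varphi_j(i;z)$ be the total weight of the walks from $h_j$ to $i$ that avoid $H$ after their start. The last part of Lemma 2.1 lets us solve the eigenvector equation outside $H$ by a Neumann series:
$$v_k(i)=\sum_{j=1}^K v_k(h_j)\,\varphi_j(i;\lambda_k).\tag{1}$$

A term with $j\ne k$ can be negative, and near $h_j$ it can dominate $v_k(i)$. The next lemma shows that it is nevertheless small compared with another entry of the same row.

**Lemma 2.2 (Walk sums are insensitive to the eigenvalue).** *Whp, $\varphi_j(i;\lambda_k)\le n^C\varphi_j(i;\lambda_j)$ for every node $i$ and all $j,k\le K$.*

**Theorem 2.3 (Sparse graphs have nearly exact cones).** *Fix $0<c<1/(2\log d)$ and put $\epsilon=n^{-c\log\log n}$. Let $\mathbf Z$ be the non-negative matrix $\mathbf Z_{ik}=v_k(h_k)\varphi_k(i;\lambda_k)$, with rows $\mathbf z_i$. Whp,*
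$$\|\hat{\mathbf v}_i-\mathbf z_i\|\le\tfrac{\epsilon}{2}\,\|\mathbf z_i\|\qquad\text{for every node } i .$$
*The nonzero rows of $\hat{\mathbf V}$ are those of the nodes connected to a hub. They form an $\epsilon$-cone with corners $\mathbf e_1,\dots,\mathbf e_K$, and $h_k$ is a pure node for corner $k$.*

Eigenvalues are often ranked by modulus, to allow for disassortative communities. This does not remove the cone.

**Theorem 2.4 (Ranking by modulus).** *Take instead the $2K$ eigenvalues of largest modulus. For some $c>0$, whp the nonzero rows of their eigenvector matrix form an $n^{-c\log\log n}$-cone with $2K$ corners, whose Gram matrix is $\mathbf I+o(1)$.*

Here each hub has two corners, one for walks of even length and one for walks of odd length.

### 2.2 The Output of the SVM

**Theorem 2.5 (The SVM accepts the cone).** *No matrix with $K$ orthonormal columns has margin greater than $K^{-1/2}$. With $\epsilon$ as in Theorem 2.3, whp*
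$$\hat b=K^{-1/2}-O(\epsilon).$$
*For any $0\le\delta=o(1)$, each point selected in step 3 lies within $O(\delta+\epsilon)$ of some $\mathbf e_k$, and every $k$ occurs. With these $K$ groups as the clusters, uniformly in $i$,*
$$\hat{\mathbf B}=\mathbf I+O(\delta+\epsilon),\qquad \hat{\boldsymbol\theta}_i=\hat{\mathbf v}_i/\|\hat{\mathbf v}_i\|_1+o(1).$$

Thus the algorithm reports $K$ perfectly assortative communities, whatever $\mathbf P$ is and whichever fixed $K$ it is given.

**Remark 2.1.** The warning sign is lost in step 1. Before normalization, each hub carries half of the squared mass of an eigenvector.

## 3 Applications

We now determine the memberships in two standard models.

### 3.1 Stochastic Blockmodels

Consider $K$ blocks of size $n/K$, and let $\sigma(i)$ be the block of node $i$. For fixed $d>1$ and $\chi=\chi_n\in[0,1)$, put
$$\mathbf P_{ij}=\frac{dK}{n}\,\boldsymbol\Pi_{\sigma(i)\sigma(j)},\qquad \boldsymbol\Pi=\chi\mathbf I+\frac{1-\chi}{K}\mathbf 1\mathbf 1^T,\qquad \tau=\chi^L .$$
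We assume $\limsup\tau<1$, so that Assumption 2.1 holds. Let $D_k$ be the degree of $h_k$. Let $t_k(i)$ be the distance from $h_k$ to $i$, and $N_k(i)$ the number of shortest paths between them.

**Theorem 3.1 (Eigenvector entries count shortest paths).** *Whp the hubs are $K$ nodes of highest degree. For all but $o(n)$ of the nodes $i$ connected to a hub, and every $k\le K$,*
$$v_k(i)=(1+o(1))\,\kappa\,N_k(i)\,D_k^{-t_k(i)/2},\qquad \kappa=2^{-1/2}e^{(1+d/2)L/\Delta}.$$

It remains to find the joint distribution of the distances and path counts. Let $W=\lim_j Z_j/d^j$, where $Z_j$ is the size of generation $j$ in a Poisson$(d)$ branching process. Recall that $\mathrm EW=1$, and that $W>0$ almost surely on survival. For a block $a$, put
$$\omega_{ak}=1-\tau+K\tau\,1\{\sigma(h_k)=a\}.$$
Given $W$, let $\Xi_{k,t}$, for $k\le K$ and $t\in\mathbb Z$, be independent Poisson variables with means $W\omega_{ak}\Delta d^{t-1}/n$. Let $T_k$ be the least $t$ with $\Xi_{k,t}>0$, and put $\Xi_k=\Xi_{k,T_k}$. If $W=0$, put $(T_k,\Xi_k)=(\infty,0)$.

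**Theorem 3.2 (Distribution of distances and path counts).** *The empirical distribution of $(t_k(i),N_k(i))_{k\le K}$ over block $a$ is within $o_P(1)$ in total variation of the law of $(T_k,\Xi_k)_{k\le K}$, computed with the blocks of the hubs held fixed.*

Below, distributions of memberships are taken over the nonzero rows and compared in the bounded-Lipschitz metric.

**Theorem 3.3 (Distribution of the estimated memberships).**

*(a) If $\tau\to0$, the distributions of $\hat{\boldsymbol\theta}_i$ in any two blocks are within $o_P(1)$ of each other.*

*(b) On the event $D_1=\dots=D_K$, the distribution of $\hat{\boldsymbol\theta}_i$ in block $a$ is within $o_P(1)$ of the law of*
$$\frac{1}{J}\,\mathrm{Multinomial}(J,\mathbf p_a),\qquad p_{ak}=\frac{\omega_{ak}}{\sum_j\omega_{aj}} .$$
*Here $J$ is the first nonzero term of $(\sum_k\Xi_{k,t})_{t\in\mathbb Z}$, given $W>0$. In particular, the average membership vector in block $a$ is $\mathbf p_a+o_P(1)$. The fractions of nodes that appear pure, and that appear evenly split between two communities, are both bounded away from zero.*

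In case (b) the estimated communities are the Voronoi cells of the hubs. A node with several nearest hubs is shared among them in proportion to its numbers of shortest paths.

**Remark 3.1.** Up to an event of vanishing probability, case (b) occurs whenever at least $K$ nodes share the maximum degree. By the moment bounds in Lemma A.1, this happens whp if $\min_t|\log m_t|\to\infty$. That is the usual situation, since successive values of $m_t$ near $t=\Delta$ differ by a factor of order $\Delta$.

**Remark 3.2.** We have $\tau\to0$ exactly when $(1-\chi)\log n\to\infty$. So part (a) covers every fixed $\chi<1$, although the blocks can be detected by other means once $d\chi^2>1$ [7]. If instead $1-\chi=\beta/\log n$, then $\tau\to e^{-\beta/\log d}$, and $\mathbf p_a$ depends on $a$ unless all hubs lie in one block. In case (b) with one hub per block, the average weight on the correct community is $1/K+(1-1/K)\tau+o_P(1)$. Thus localized eigenvectors can reveal sufficiently isolated communities.

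### 3.2 Erdős–Rényi Graphs

For $\chi=0$ there are no communities and $\mathbf p_a$ is uniform. The law of $J$ depends on $n$ only through the fractional part of $\log_d(n/\Delta)$. If one level $t$ has total mean $u$, the earlier levels together have mean $u/(d-1)$. Averaging over a uniform fractional part therefore gives the logarithmic series law
$$\frac1{\log d}\int_0^\infty e^{-u/(d-1)}\,\frac{e^{-u}u^j}{j!}\,\frac{du}{u}=\frac{(1-1/d)^j}{j\log d},\qquad j\ge1 .$$
Given $J=j$, a node is pure with probability $K^{1-j}$. So the fraction of mixed nodes in Theorem 3.3(b) averages to
$$1+\frac{K}{\log d}\,\log\Big(1-\frac{d-1}{Kd}\Big).$$
For $d=7.6$ and $K=3$, the parameters of one coauthorship network in [14], this is about 49%.

## 4 Conclusions

We showed that a cone with pure nodes is not evidence of communities in a sparse graph. Fluctuations of the degrees create one, with row-wise error smaller than any power of $n$, and the one-class SVM finds it. In symmetric blockmodels, the resulting memberships are determined by shortest paths to the hubs, and their dependence on the true blocks is governed by the single parameter $\chi^L$.

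Our results are asymptotic, with $K$ and $d$ fixed. They do not conflict with the guarantees in [14], which concern denser graphs. Nor do they cover the heavy-tailed degrees and cliques of real coauthorship networks. We leave open how large the average degree must be for the phantom cone to disappear.

# Appendix

## A Structure of sparse random graphs

Fix $\eta\in(0,0.01]$; constants may depend on it. Put $R=\lfloor0.4L\rfloor$, $r=\lceil\sqrt{\log n}\,\rceil$ and $d_1=(1+d_-)/2$.

A node is *heavy* if its degree is at least $(1-\eta)\Delta$, and *light* otherwise. It is a *candidate* if its degree is at least $\Delta-\ell^2$. We write $\mathcal H$, $\mathcal L$ and $\mathcal C$ for these three sets. The ball and sphere of radius $t$ around $x$ are $B_t(x)$ and $S_t(x)$. We write $\mu_x$ for the largest eigenvalue of the graph induced on $B_R(x)$. Paths, unlike walks, have distinct nodes.

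**Lemma A.1.** *Whp the following hold.*

*(a) All degrees are at most $\Delta+2$, and at least $K+1$ nodes have degree at least $\Delta$.*

*(b) Heavy nodes are more than $(1-3\eta)L$ apart, and $B_R(x)$ induces a tree for each heavy $x$.*

*(c) The graph induced on $\mathcal L$ satisfies $\|\mathbf A_{\mathcal L}\|\le(1-\eta/3)\sqrt\Delta$.*

*(d) For every $t$, there are at most $n^2(2d)^t$ paths of length $t$.*

*(e) After deleting any set of at most $K$ nodes, all finite distances are at most $C\log n$.*

*(f) Every node has $|B_2(x)|\le C\log n$. Every candidate has $d_1^r\le|S_r(x)|\le|B_r(x)|\le\sqrt n$.*

*Proof.* (a) Counting the ways to add one neighbor gives
$$t\,\mathrm P(\deg x=t)=\sum_{|S|=t-1}\mathrm P(S_1(x)=S)\sum_{j\notin S\cup\{x\}}\frac{\mathbf P_{xj}}{1-\mathbf P_{xj}} .$$
Hence $\mathrm P(\deg x=t)/\mathrm P(\deg x=t-1)$ is at most $2d/t$, and it is at least $1/t$ for $t\le\log n$. It follows that $\Delta\sim\log n/\ell$, and that $\mathrm P(\deg x\ge(a+o(1))\Delta)=n^{-a+o(1)}$ for fixed $a>0$. It also follows that $m_t\le(2d/t)m_{t-1}$ and $m_{t-1}\le(t+1)m_t$ in this range. Since $m_{\Delta+1}<\log n$, we get
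$$m_{\Delta+3}=o(1),\qquad m_t\le e^{2\ell^3}\quad\text{for } t\ge\Delta-\ell^2-1.\tag{2}$$
The first bound controls the maximum degree.

The events $\{\deg x\ge\Delta\}$ and $\{\deg y\ge\Delta\}$ share only the edge $xy$. Their covariance is at most $\mathbf P_{xy}\,\mathrm P(\deg x\ge\Delta-1)\,\mathrm P(\deg y\ge\Delta-1)$. So the number of nodes of degree at least $\Delta$ has mean $m_\Delta\ge\log n$ and variance at most $m_\Delta+o(1)$. Chebyshev's inequality completes (a).

(b) The expected number of paths of length $t$ from a given node is at most $d^t$. If both ends are given, it is at most $C_0d^{t-1}/n$. Requiring $j=O(1)$ specified nodes of a bounded-degree subgraph to have degree at least $a\Delta$ costs a further factor $n^{-aj+o(1)}$, by independence of their remaining edges.

The expected number of paths of length at most $(1-3\eta)L$ between heavy nodes is therefore at most $n\cdot n^{1-3\eta}\cdot n^{-2+2\eta+o(1)}=o(1)$. A cycle in $B_R(x)$ gives a path of length at most $2R$ from $x$, together with a further edge from its end to an earlier node. For heavy $x$, the expected total number of these is at most $n^{\eta+o(1)}d^{2R}/n=o(1)$.

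(c) Let $U$ be the set of nodes of degree at least $a\Delta$, for a small constant $a$, and put $j=\lceil2/a\rceil$. Three facts hold whp.

- Each node has at most $j$ nodes of $U$ within distance two. Otherwise a tree of bounded size contains $j+1$ nodes of $U$, and the expected number of such trees is $n^{1-a(j+1)+o(1)}$.
- No two nodes have three common neighbors. The expected number of such configurations is $O(1/n)$.
- Every set of $s$ nodes spans fewer than $C_1s$ edges, where $C_1=\lceil eC_0\rceil+2$. The union bound is $\sum_s[(en/s)(s/2n)^{C_1}]^s=o(1)$.

By the third fact, the edges can be oriented with out-degrees at most $2C_1$. The graph outside $U$ thus has adjacency matrix $\mathbf O+\mathbf O^T$, where $\|\mathbf O\|^2\le\|\mathbf O\|_1\|\mathbf O\|_\infty\le2C_1a\Delta$. The graph inside $U$ has norm at most $j$. Let $\mathbf X$ be the matrix of edges from $U\setminus\mathcal H$ to the complement of $U$. Then $\mathbf X\mathbf X^T$ has row sums at most $(1-\eta)\Delta+2j$. Hence
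$$\|\mathbf A_{\mathcal L}\|\le2\sqrt{2C_1a\Delta}+j+\sqrt{(1-\eta)\Delta+2j},$$
which proves (c) for small $a$.

(d) By Markov's inequality, the failure probability is at most $\sum_t2^{-t}/n$.

(e) Delete a given set of at most $K$ nodes and run a breadth-first search from $x$, processing one node at a time. Let $X_s$ be the number of nodes discovered after $s$ steps, kept constant once the search ends. Then $|B_{t+1}(x)|=X_{|B_t(x)|}$.

Given the past, each step adds a sum of independent Bernoulli variables with mean at most $d$. The mean is at least $d_--o(1)$ while fewer than $n^{0.7}$ nodes have been discovered. For $s\le n^{0.6}$, Chernoff's bound gives
$$\mathrm P(X_s>3ds)+\mathrm P(\text{the search lasts } s\text{ steps and } X_s<d_1s)\le Ce^{-cs}.\tag{3}$$
Take $s_0=C\log n$ large enough for a union bound over $x$, the deleted set and $s\ge s_0$. Then whp, whenever $|B_t|\le n^{0.6}$,
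$$|B_{t+1}|\le3d\max(|B_t|,s_0),\qquad\text{and}\qquad |B_{t+1}|\ge d_1|B_t|\ \text{ if } |B_t|\ge s_0 .$$

Suppose $x$ and $y$ are at a finite distance greater than $s_0$. Within $C\log n$ layers, each search reaches a first ball of size at least $n^{0.6}$, and the outer layer of this ball has at least $cn^{0.6}$ nodes. If the two balls are disjoint, neither search has examined the pairs between the outer layers. All these pairs are non-edges with probability at most $\exp(-cn^{1.2-1.1})$. A union bound proves (e).

(f) The upper bounds follow from (a) and the last display. For the lower bound, condition on the edges at a candidate $x$. The lower-tail bound in (3) still holds. So, except with probability $Ce^{-c\Delta}$, the balls grow by a factor of at least $d_1$ at each radius from $1$ to $r$. Since $|B_1(x)|\ge\Delta/2$, this gives $|S_r(x)|\ge d_1^r$. By (2), we may sum the failure probability over candidates. ∎

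**Lemma A.2.** *Whp $|\mu_x-\mu_y|\ge5/n$ for all distinct candidates $x,y$.*

*Proof.* Fix $x\neq y$. Reveal all pairs meeting $B_{r-1}(x)$. Let $\mathcal P$ be the set of pairs between $S_r(x)$ and the complement of $B_r(x)\cup\{y\}$, and reveal all pairs outside $\mathcal P$. By Lemma A.1, we need only consider outcomes in which $y\notin B_r(x)$, both nodes are candidates, and the bounds on $S_r(x)$ and $B_r(x)$ in (f) hold. These conditions are determined by the revealed pairs. The pairs in $\mathcal P$ are still independent, and their expected number of edges is at least $d_1^r$.

Call $E\subseteq\mathcal P$ *bad* if the graph with these edges satisfies Lemma A.1 and $|\mu_x-\mu_y|<5/n$. For bad $E$, the ball $B_R(y)$ misses $S_r(x)$, so $\mu_y$ does not depend on $E$. We claim that no bad set properly contains another.

Suppose $E\subsetneq E'$ are bad, and let $T\subset T'$ be the corresponding trees on $B_R(x)$. Let $\phi$ be the unit Perron vector of $T$, with eigenvalue $\mu\le2\sqrt\Delta$. By (c),
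$$\sqrt{\deg x}\le\mu\le(1-\eta/3)\sqrt\Delta+2\phi(x)\sqrt{\deg x},$$
so $\phi(x)\ge\eta/7$. Take $uw\in E'\setminus E$ with $u\in S_r(x)$. The eigenvector equation gives $\phi(u)\ge\mu^{-r}\phi(x)$. Also $w\notin T$, since $T'$ is a tree. The Rayleigh quotient on the span of $\phi$ and $\mathbf e_w$ shows that the top eigenvalue of $T'$ is at least
$$\tfrac12\Big(\mu+\sqrt{\mu^2+4\phi(u)^2}\Big)\ge\mu+\frac{\phi(u)^2}{2\mu}\ge\mu+n^{-o(1)}.$$
This exceeds $\mu+10/n$, a contradiction.

Now generate each edge $e\in\mathcal P$ by first marking it with probability $2\mathbf P_e$, and then keeping it with probability $1/2$. Sperner's theorem says that an antichain of subsets of an $N$-element set has at most $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt{N}$ members. By Chebyshev's inequality, at least $d_1^r$ pairs are marked, except with probability $O(d_1^{-r})$. So a bad set occurs with conditional probability $O(d_1^{-r/2})$.

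By (2), the expected number of pairs of candidates is at most $e^{4\ell^3}$. Since $e^{4\ell^3}d_1^{-r/2}\to0$, the lemma follows. ∎

## B Geometric structure of the normalized rows

This section is deterministic, given the conclusions of Lemmas A.1 and A.2.

The edges at heavy nodes form disjoint stars, so $\|\mathbf A\|\le2\sqrt\Delta$. Let $z$ lie in $I=[(1-\eta/6)\sqrt\Delta,\,3\sqrt\Delta]$. For the adjacency matrix $\mathbf A'$ of any subgraph of the light graph, $\|(z-\mathbf A')^{-1}\|\le6/(\eta\sqrt\Delta)$, and
$$(z-\mathbf A')^{-1}=z^{-1}+z^{-2}\mathbf A'+z^{-2}\mathbf A'(z-\mathbf A')^{-1}\mathbf A'.\tag{4}$$

For heavy $x$, let $\psi_x(i;z)$ be the total weight of the walks from $x$ to $i$ that visit only light nodes after their start. Thus $\psi_x$ equals $\mathbf e_x$ on $\mathcal H$ and $(z-\mathbf A_{\mathcal L})^{-1}\mathbf 1_{S_1(x)}$ on $\mathcal L$. For heavy $x,y$, put
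$$\Sigma_{xy}(z)=\sum_{u\in S_1(y)}\psi_x(u;z).$$
Then $\Sigma(z)-z$ is the Schur complement of the light block in $\mathbf A-z$. If $\mathbf Av=zv$, then
$$v=\sum_{x\in\mathcal H}v(x)\psi_x(\cdot\,;z),\qquad \Sigma(z)v_{\mathcal H}=zv_{\mathcal H}.\tag{5}$$

Split a walk from $x$ at its last visit to its second node, then at its last visit to the node that follows, and so on. This gives
$$\psi_x(i;z)=\sum_\gamma w_z(\gamma),\qquad w_z(\gamma)=g_1\cdots g_t .\tag{6}$$
The sum is over paths $\gamma=(x,\gamma_1,\dots,\gamma_t=i)$ with all $\gamma_s$ light. The factor $g_s$ is the diagonal entry at $\gamma_s$ of the resolvent of the graph on $\mathcal L\setminus\{\gamma_1,\dots,\gamma_{s-1}\}$.

Let $\partial(x,i)$ be the length of a shortest path from $x$ to $i$ with light interior, and put $q=12d/(\eta\sqrt\Delta)$. Lemma A.1(d) and (6) give $\psi_x(i;z)\le2n^2q^{\partial(x,i)}$. Hence
$$\psi_x(i;z)\le n^3q^{\partial(x,i)},\qquad \Sigma_{xy}(z)\le n^3q^{\partial(x,y)}\le n^C\xi^{1-3\eta}\quad(x\ne y).\tag{7}$$
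Here we used $q^{aL}=n^{O(1)}\xi^a$ for fixed $a$.

*Proof of Lemma 2.1.* Define $\Sigma^\circ_x(z)$ like $\Sigma_{xx}(z)$, using only walks inside $B_R(x)$. Splitting the other walks at their first exit from the ball gives
$$0\le\Sigma_{xx}(z)-\Sigma^\circ_x(z)\le z\sum_{u\in S_{R+1}(x)}\psi_x(u;z)^2\le n^C\xi^{0.8}.$$
Together with (7), this shows that
$$\|\Sigma(z)-\mathrm{diag}(\Sigma^\circ_x(z))\|\le\xi^{0.7}.\tag{8}$$

Let $\mathbf A'$ be the adjacency matrix of $B_R(x)\setminus\{x\}$. The function $\Sigma^\circ_x$ decreases on $(\|\mathbf A'\|,\infty)$. This interval contains $\mu_x$ by the Perron–Frobenius theorem, and $\Sigma^\circ_x(\mu_x)=\mu_x$. Therefore
$$\Sigma^\circ_x(z)-z\ \text{ has the sign of }\ \mu_x-z,\ \text{ and modulus at least }|\mu_x-z|.\tag{9}$$
Since the ball is a tree, (4) also gives
$$\mu_x^2=\deg x+\mu_x^{-1}\,\mathbf 1_{S_2(x)}^T(\mu_x-\mathbf A')^{-1}\mathbf 1_{S_2(x)}.\tag{10}$$
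If $\mu_x\in I$, the last term lies in $[0,C\ell]$ by Lemma A.1(f).

List the heavy nodes as $h_1,h_2,\dots$ in decreasing order of $\mu_x$, and write $\mu_k=\mu_{h_k}$. Lemma A.1(a) gives $\mu_{K+1}\ge\sqrt\Delta$. By (10), the nodes $h_1,\dots,h_{K+1}$ are candidates, and their $\mu_k$ equal $(1+o(1))\sqrt\Delta$. By Lemma A.2, $\mu_k-\mu_{k+1}\ge5/n$ for $k\le K$.

The matrix $\mathbf A_{\mathcal L}-z$ is negative definite. By Sylvester's law of inertia, the number of eigenvalues of $\mathbf A$ above $z$ equals the number of positive eigenvalues of $\Sigma(z)-z$. Applying (8), (9) and Weyl's inequality at $z=\mu_k\pm2\xi^{0.7}$ yields
$$|\lambda_k-\mu_k|\le2\xi^{0.7}\qquad(k\le K+1).\tag{11}$$
So $\lambda_1,\dots,\lambda_K$ are simple and lie in $I'=[\mu_{K+1}+2/n,\,3\sqrt\Delta]$.

For $z\in I'$, the submatrix of $\Sigma(z)-z$ on $\mathcal H\setminus H$ is negative definite. Hence the graph with $H$ deleted has largest eigenvalue, and so spectral radius, less than $z$.

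For heavy $x\ne h_k$, equations (8), (9) and (11) give $|\lambda_k-\Sigma_{xx}(\lambda_k)|\ge1/n$. Row $x$ of the second equation in (5) then gives
$$|v_k(x)|\le n\sum_{y\ne x}\Sigma_{xy}(\lambda_k)\le n^C\xi^{1-3\eta}.\tag{12}$$
Thus $v_k=v_k(h_k)\psi_{h_k}(\cdot\,;\lambda_k)+o(1)$ in norm. Finally,
$$\psi_{h_k}(\cdot\,;\lambda_k)=\mathbf e_{h_k}+\lambda_k^{-1}\mathbf 1_{S_1(h_k)}+\lambda_k^{-1}(\lambda_k-\mathbf A_{\mathcal L})^{-1}\mathbf 1_{S_2(h_k)} .$$
The last term has norm $O(\sqrt{\log n}/\Delta)=o(1)$. So $\|\psi_{h_k}\|^2\to2$, and $|v_k(h_k)|\to2^{-1/2}$. ∎

*Proof of Lemma 2.2.* Let $z\in I'$. Record the heavy nodes that a walk visits, merging consecutive visits to the same node. Summing the geometric series for the repeated visits gives
$$\varphi_j(i;z)=\sum_{m\ge0}\ \sum_{x_1,\dots,x_m}\ \prod_{s=1}^m\frac{\Sigma_{x_{s-1}x_s}(z)}{z-\Sigma_{x_sx_s}(z)}\ \psi_{x_m}(i;z),$$
where $x_0=h_j$, $x_s\in\mathcal H\setminus H$ and $x_s\ne x_{s-1}$.

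Each denominator is at least $1/n$ by (8) and (9). Each step has $\partial(x_{s-1},x_s)\ge L/2$. So by (7), each factor in the product is at most
$$n^4q^{\partial(x_{s-1},x_s)}\le n^{-2}(d^{12}q)^{\partial(x_{s-1},x_s)} .$$

Let $t$ be the distance from $h_j$ to $i$ after the other hubs are deleted. If $i$ is itself deleted or $t=\infty$, then $\varphi_j(i;\cdot)=0$. Otherwise the lengths $\partial$ in each term add up to at least $t$. There are at most $n^m$ sequences of length $m$, and $d^{12}q<1$. Therefore
$$(3\sqrt\Delta)^{-t}\le\varphi_j(i;z)\le2n^3(d^{12}q)^t,\tag{13}$$
where the lower bound comes from one shortest path. The ratio of the two bounds is $2n^3C^t$, and $t\le C\log n$ by Lemma A.1(e). Hence
$$\varphi_j(i;z)\le n^C\varphi_j(i;z')\qquad\text{for all } z,z'\in I'.\tag{14}$$
∎

*Proof of Theorem 2.3.* Choose $\eta$ so that $c<(1-4\eta)/(2\log d)$. By (1) and Lemmas 2.1 and 2.2,
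$$|v_k(i)-\mathbf Z_{ik}|\le\sum_{j\ne k}|v_k(h_j)|\,\varphi_j(i;\lambda_k)\le n^C\xi^{1-3\eta}\sum_{j\ne k}\mathbf Z_{ij}.$$
This gives the stated bound for large $n$. The normalized rows then differ by at most $\epsilon$.

We have $\mathbf z_{h_k}=v_k(h_k)\mathbf e_k$. Also, $\mathbf z_i\neq0$ exactly when $i$ is connected to a hub, since a shortest path from a nearest hub avoids the other hubs. ∎

*Proof of Theorem 2.4.* Replacing $z$ by $-z$ changes only the signs of the walk weights, so all the bounds above hold for absolute values. Trees are bipartite, so $\Sigma^\circ_x(-z)=-\Sigma^\circ_x(z)$.

The proof of Lemma 2.1, applied to $\mathbf A+z$, now shows that the $k$-th smallest eigenvalue $-\lambda_k'$ satisfies $|\lambda'_k-\mu_k|\le2\xi^{0.7}$ for $k\le K+1$. For $k\le K$, its eigenvector $v'_k$ satisfies (12), as well as (1) at $-\lambda'_k$. Both $a_k=v_k(h_k)$ and $a'_k=v'_k(h_k)$ tend to $2^{-1/2}$. The $2K$ eigenvalues of largest modulus are $\lambda_k$ and $-\lambda'_k$ for $k\le K$.

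Split $\varphi_k=\varphi_k^0+\varphi_k^1$ into walks of even and odd length. Then $\varphi_k(i;-z)=\varphi^0_k(i;z)-\varphi^1_k(i;z)$. Both parts are non-negative, decreasing and convex in $z$. So for $z$ between $\lambda_k$ and $\lambda'_k$, their derivatives have modulus at most $n\varphi_k(i;z-1/n)$. By (14), this is at most $n^C\varphi_k(i;\lambda_k)$. Hence
$$(v_k(i),v'_k(i))=\varphi^0_k(i;\lambda_k)\,(a_k,a'_k)+\varphi^1_k(i;\lambda_k)\,(a_k,-a'_k)+O\Big(\xi^{0.6}\sum_j\varphi_j(i;\lambda_j)\Big).$$
This places each row, with relative error $O(\xi^{0.6})$, in a cone with $2K$ asymptotically orthogonal corners.

The hub $h_k$ occupies the even corner. For a neighbor $u$ of $h_k$ we have $\varphi^1_k(u;\lambda_k)\ge1/\lambda_k$. An even walk from $h_k$ to $u$ must leave $B_R(h_k)$. Splitting it at the first exit and using (13),
$$\varphi^0_k(u;\lambda_k)\le\lambda_k\sum_{w\in S_{R+1}(h_k)}\varphi_k(w;\lambda_k)^2\le n^C\xi^{0.8}.$$
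By (13), the same bound holds for $\varphi_j(u;\lambda_j)$ when $j\ne k$. So $u$ occupies the odd corner up to an error $O(\xi^{0.6})$. ∎

## C Corner finding with the one-class SVM

*Proof of Theorem 2.5.* If the columns of $\hat{\mathbf V}$ are orthonormal and $(\mathbf w,b)$ is feasible with $b\ge0$, then
$$1\ge\|\hat{\mathbf V}\mathbf w\|^2=\sum_i\|\hat{\mathbf v}_i\|^2(\mathbf w^T\hat{\mathbf y}_i)^2\ge Kb^2 .$$

Let $\mathbf y_i=\mathbf z_i/\|\mathbf z_i\|$. These are non-negative unit vectors, so the choice $\mathbf w=K^{-1/2}\mathbf 1$ gives $\hat b\ge K^{-1/2}-\epsilon$. The constraint at $h_k$ then gives $\hat w_k\ge K^{-1/2}-2\epsilon$ for each $k$. Since $\|\hat{\mathbf w}\|\le1$, we get $\hat{\mathbf w}=K^{-1/2}\mathbf 1+O(\epsilon)$.

A selected point therefore has $\|\mathbf y_i\|_1\le1+s$ with $s=O(\delta+\epsilon)$. Since $1\le\|\mathbf y_i\|_1\|\mathbf y_i\|_\infty$, one coordinate is at least $1-s$, and the others sum to at most $2s$.

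By duality, $\hat b\hat{\mathbf w}$ is a convex combination of support vectors. Each of its coordinates is $1/K+O(\epsilon)$, so there is a support vector near every $\mathbf e_k$.

After ordering the clusters, $\hat{\mathbf Y}_*=\mathbf I+O(s)$. Since $\hat{\mathbf E}$ is diagonal with entries $(1+o(1))\sqrt\Delta$, we have $\hat{\mathbf D}=\Delta^{1/4}(\mathbf I+o(1))$. The formulas for $\hat{\mathbf B}$ and $\hat{\boldsymbol\theta}_i$ follow. ∎

## D Counting paths in blockmodels

We now work in the model of Section 3.1, with $\eta=0.01$. Put $M=\lceil\ell^4\rceil$ and $t_0=\lfloor\log_d(n/\Delta)\rfloor=L-O(\ell)$. Let $N_{k,t}(i)$ be the number of paths of length $t$ from $h_k$ to $i$.

We will use a standard estimate for breadth-first search. Suppose the current layer has block counts $\mathbf s\in\mathbb Z^K$, with total $|\mathbf s|$, and at most $n^{0.65}$ nodes are unavailable. The block counts of the next layer are binomial, with means $d\boldsymbol\Pi\mathbf s+O(|\mathbf s|n^{-0.35})$. By Chernoff's bound they equal $d\boldsymbol\Pi\mathbf s+O(|\mathbf s|^{2/3})$, except with probability $C\exp(-c|\mathbf s|^{1/3})$.

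When we iterate this, the relative errors form a geometric series, because $\boldsymbol\Pi$ does not increase the $\ell_1$ norm. So, with a failure probability of the same form, the layer $j$ steps later has block counts
$$d^j\big(\boldsymbol\Pi^j\mathbf s+O(|\mathbf s|^{2/3})\big)\qquad\text{for all } j\text{ with } d^j|\mathbf s|\le n^{0.62}.\tag{15}$$

**Lemma D.1.** *Whp every candidate $x$ satisfies $\mu_x^2=\deg x+d+O(\Delta^{-1/3})$, and $S_R(x)$ has block counts $\Delta d^{R-1}(\boldsymbol\Pi^R\mathbf e_{\sigma(x)}+o(1))$.*

For Erdős–Rényi graphs, the expansion of $\mu_x^2$ is known in a more precise form [10].

*Proof.* Condition on $\deg x=D$, where $\Delta-\ell^2\le D\le\Delta+2$. The probability of a neighbor set is proportional to the product of $\mathbf P_{xj}/(1-\mathbf P_{xj})$ over its members. So the set is within $n^{-1+o(1)}$ in total variation of $D$ independent draws from $\mathbf P_{x\cdot}/d$.

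By Chernoff's bound, the following hold except with probability $e^{-\Delta^{1/6}}$. The first layer has block counts $\Delta\boldsymbol\Pi\mathbf e_{\sigma(x)}+O(\Delta^{2/3})$. The later layers obey (15). Each node in the first two layers has at most $\Delta^{1/5}$ children. By (2), these statements hold whp for all candidates, which proves the claim about $S_R(x)$.

They also give $|S_2(x)|=d\Delta+O(\Delta^{2/3})$ and $\|\mathbf A'\mathbf 1_{S_2(x)}\|^2=O(\Delta^{7/5})$, with $\mathbf A'$ as in (10). Inserting (4) into (10) yields
$$\mu_x^2=\deg x+|S_2(x)|/\mu_x^2+O(\Delta^{-3/5}).$$
Since $\mu_x^2=\Delta+O(\ell^2)$, the lemma follows. ∎

**Lemma D.2.** *Whp all but $o(n)$ nodes $i$ are at distance at least $L-M$ from every candidate and satisfy, for each $k\le K$,*
$$v_k(i)=(1+o(1))\,\kappa\sum_{t\le L+M}N_{k,t}(i)\,D_k^{-t/2}+O(\xi\Delta^{-M/4}).$$

*Proof.* For a path $\gamma=(x,\gamma_1,\dots,\gamma_t)$, let $e(\gamma)$ be the number of edges that avoid $x$ and meet $\{\gamma_1,\dots,\gamma_t\}$. Call $\gamma$ *typical* if $|e(\gamma)-(d+1)t|\le\Delta^{2/3}$, and if the nodes $\gamma_s$ and all their neighbors other than $x$ have degree at most $\Delta^{1/5}$.

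*The weight of one path.* Let $z=\lambda_k\ge\sqrt\Delta$. In (6), let $\mathbf A'$ be the graph that defines $g_s$. Put $\mathbf u=\mathbf A'\mathbf e_{\gamma_s}$ and $n_s=\|\mathbf u\|^2$. Then $\sum_sn_s\le e(\gamma)$, with equality for typical paths. By (4),
$$zg_s=1+z^{-1}\mathbf u^T(z-\mathbf A')^{-1}\mathbf u\le1+Cn_s/\Delta .$$
Hence every path in (6) satisfies
$$w_z(\gamma)\le\Delta^{-t/2}e^{Ce(\gamma)/\Delta}.\tag{16}$$

For a typical path, $\|\mathbf u\|\le\Delta^{0.1}$ and $\|\mathbf A'\mathbf u\|\le\Delta^{0.3}$. Expanding the resolvent once more gives $\log(zg_s)=n_s/z^2+O(\Delta^{-1.1})$. Lemma D.1 and (11) give $z^2=D_k+d+O(\Delta^{-1/3})$. Recall that $L=O(\Delta\ell)$ and $D_k=\Delta+O(\ell^2)$. So a typical path from $h_k$ with $|t-L|\le M$ has
$$w_z(\gamma)=z^{-t}e^{(d+1)L/\Delta+o(1)}=D_k^{-t/2}e^{(1+d/2)L/\Delta+o(1)}.\tag{17}$$

*Exceptional nodes.* Condition on the edges at a candidate $x$ of degree at most $\Delta+2$. The expected number of paths of length $t$ from $x$ is at most $(\Delta+2)d^{t-1}$. By (2), the expected number of nodes within distance $L-M$ of such a candidate is at most $e^{3\ell^3}d^{L-M}=o(n)$. Similarly, whp only $n^{1/2+\eta+o(1)}$ nodes are within distance $L/2$ of a heavy node.

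Condition also on the presence of $\gamma$. Then $e(\gamma)-(t-1)$ is a sum of independent Bernoulli variables with mean between $dt-O(t^2/n)$ and $dt$. For $t\le L+M$, Chernoff's bound and a union bound over the nodes involved show that $\gamma$ is atypical with probability at most $e^{-\Delta^{1/6}}$. The expected number of atypical paths of these lengths is therefore at most $e^{3\ell^3}d^{L+M}e^{-\Delta^{1/6}}=o(n)$.

For any $t$, the conditional expectation of $e^{Ce(\gamma)/\Delta}$ is at most $e^{C't/\Delta}$. Sum the right side of (16) over all paths from candidates that are longer than $L+M$. The expectation is at most
$$e^{3\ell^3}\sum_{t>L+M}\big(de^{C'/\Delta}\Delta^{-1/2}\big)^t\le n\,e^{4\ell^3}d^M\xi\Delta^{-M/2}=o\big(n\,\xi\Delta^{-M/4}\big).$$
So whp the long paths have total weight at most $\xi\Delta^{-M/4}$ at all but $o(n)$ endpoints.

*Conclusion.* For a node outside these exceptional sets, use the first equation in (5). By (7) and (12), the terms with $x\ne h_k$ total at most $n^C\xi^{0.97}\xi^{0.5}\le\xi\Delta^{-M/4}$. The term $x=h_k$ gives the stated formula, by (6), (16) and (17). ∎

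**Lemma D.3.** *Let $i,i'$ be independent uniform nodes of block $a$, and fix an integer $m$.*

*(a) Jointly with the blocks of the hubs, the arrays $N_{k,t}(i)$ and $N_{k,t}(i')$, for $k\le K$ and $|t-t_0|\le m$, are within $o(1)$ in total variation of two conditionally independent copies of $(\Xi_{k,t})$.*

*(b) $\mathrm P(t_k(i)<t_0-m)\le Cd^{-m}+o(1)$. Whp $N_{k,t}(i)\le\Delta^{1/4}d^{t-t_0}$ for all $t\le L+M$.*

*Proof.* The identity of the hubs depends on the whole graph. We first remove this dependence.

*Step 1: Removing the conditioning.* Reveal $\mathcal C$ and all pairs meeting it. Whp $|\mathcal C|\le e^{3\ell^3}$, its degrees are at most $\Delta+2$, and no node has two neighbors in it. The other edges follow their product law $\mathrm Q$, conditioned on the decreasing event $\mathcal E$ that there are no further candidates.

Explore all pairs meeting the set $S$ of non-candidates that lie within distance $R$ of $\mathcal C$, or within distance $L+M-R$ of $i$ or $i'$. The outcome $T$ determines the hubs, as the candidates with the $K$ largest values of $\mu_x$. It also determines all the counts $N_{k,t}$ with $t\le L+M$.

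We use Harris's inequality: under a product measure, any two decreasing events are positively correlated. Under $\mathrm Q$, the set $S$ has expected size at most $n^{0.6+o(1)}$. The event $|S|\le n^{0.9}$ is decreasing, so it holds whp under $\mathrm Q(\cdot\mid\mathcal E)$ too.

Fix an outcome $T$ with $|S|\le n^{0.9}$. Let $\mathcal E_S\supseteq\mathcal E$ be the event that $\mathcal E$ holds once the random edges meeting $S$ are deleted. It is independent of $T$, so
$$\mathrm Q(T\cap\mathcal E)\le \mathrm Q(T)\,\mathrm Q(\mathcal E_S).$$
Let $\mathcal F_S$ be the event that no node outside $\mathcal C$ that is in or adjacent to $S$ has degree at least $\Delta-\ell^2$. Then $\mathrm Q(\mathcal F_S)\ge1-|S|n^{-1+o(1)}$. Both $\mathcal E_S$ and $\mathcal F_S$ are decreasing, and their intersection lies in $\mathcal E$. Hence $\mathrm Q(\mathcal E)\ge(1-o(1))\mathrm Q(\mathcal E_S)$, and
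$$\mathrm Q(T\mid\mathcal E)\le(1+o(1))\,\mathrm Q(T)$$
uniformly in $T$. So the two laws of $T$ are within $o(1)$ in total variation, and we may work under $\mathrm Q$.

*Step 2: An upper bound on the counts.* Reveal only the balls $B_R(x)$ for $x\in\mathcal C$, and the pairs inside their union $\mathcal U$. This determines the hubs. By Step 1, whp the balls are disjoint, non-adjacent trees that satisfy Lemma D.1. Also $|\mathcal U|=n^{0.4+o(1)}$ and $i,i'\notin\mathcal U$. The pairs outside $\mathcal U$, and those joining its complement to the outer layers, are still independent.

A path from $h_k$ to $i$ goes down the tree for $R$ steps and then leaves $\mathcal U$. Suppose it has length at most $L+M$ and returns to $\mathcal U$. Then it contains two edge-disjoint paths of unrevealed edges, one from $\mathcal U$ to $\mathcal U$ and one from $\mathcal U$ to $i$, of total length at most $L+M-R$. The expected number of such pairs is at most
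$$n^{o(1)}\,|\mathcal U|^3\,d^{L+M-R}/n^2=n^{-0.2+o(1)} .$$
So whp $N_{k,t}(i)$ equals the number $N''_{k,t}$ of paths that do not return.

Now $(\mathbf P^j)_{ui}=Kd^j(\boldsymbol\Pi^j)_{\sigma(u)a}/n$, and $\chi^t=\tau+o(1)$ for $|t-L|\le M$. For these $t$, Lemma D.1 gives
$$\mathrm EN''_{k,t}\le\sum_{u\in S_R(h_k)}(\mathbf P^{t-R})_{ui}=\frac{\Delta d^{t-1}}{n}\,(\omega_{ak}+o(1)).\tag{18}$$
Lemma D.2 excludes $t<L-M$. Part (b) now follows from Markov's inequality, since $M\Delta^{-1/4}\to0$.

*Step 3: A matching lower bound.* We may pass to a subsequence along which $\tau$ and $\Delta d^{t_0}/n$ converge. Run a breadth-first search from $i$ outside $\mathcal U$, to depth $t_0+m-R-1$. Then do the same from $i'$ among the remaining nodes; whp $i'$ is one of them.

For fixed $j_0$, the first $j_0$ layers can whp be coupled with two independent Poisson$(d)$ branching processes, in which blocks are inherited according to $\boldsymbol\Pi$. If layer $j_0$ has block counts $\mathbf s$, then
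$$\boldsymbol\Pi^{j-j_0}\mathbf s=|\mathbf s|\,\boldsymbol\Pi^j\mathbf e_a+\chi^{j-j_0}\big(\mathbf s-|\mathbf s|\,\boldsymbol\Pi^{j_0}\mathbf e_a\big).$$
For $j\ge L/2$ the last term is $o_P(1)$. Indeed, if $1-\chi\ge L^{-1/2}$, then $\chi^{j-j_0}\to0$. Otherwise $\boldsymbol\Pi^{j_0}\to\mathbf I$, and whp the first $j_0$ layers lie in block $a$.

Apply (15) and let $j_0\to\infty$ slowly. For $j\ge L/2$, layer $j$ then has block counts $d^j(W\boldsymbol\Pi^j\mathbf e_a+o_P(1))$, with independent copies of $W$ for the two searches.

Let $N'_{k,t}$ be the number of edges between layer $t-R-1$ and $S_R(h_k)$. These pairs are unrevealed, and they are distinct for different $k$, $t$ and searches. Each is an edge with probability $O(1/n)$. Given the searches, the $N'_{k,t}$ are therefore asymptotically independent Poisson variables, with means
$$W\omega_{ak}\Delta d^{t-1}/n+o_P(1).$$

Each such edge gives a different path that does not return to $\mathcal U$, so $N'_{k,t}\le N''_{k,t}$. Since $\mathrm EW=1$, Fatou's lemma and (18) give $\mathrm E(N''_{k,t}-N'_{k,t})\to0$ for $|t-t_0|\le m$. The two counts are integers, so they agree whp. This proves (a). ∎

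## E Distribution of the inferred memberships

*Proof of Theorem 3.2.* Since $\omega_{ak}\ge1-\tau\ge c$, the variables $T_k-t_0$ are tight given $W>0$. By Lemma D.3, the probability that some $t_k(i)$ lies outside $[t_0-m,t_0+m]$ is at most $\mathrm P(W=0)+\varepsilon_m+o(1)$, where $\varepsilon_m\to0$ as $m\to\infty$.

On the other hand, the branching process coupling shows that $i$ lies in a component of size $o(\Delta)$ with probability at least $\mathrm P(W=0)-o(1)$. Such a component contains no hub. So, outside an event of probability $\varepsilon_m+o(1)$, either all $t_k(i)$ are infinite or all lie within $m$ of $t_0$.

Fix a value of the vector $(t_k-t_0,N_k)_{k\le K}$ with finite entries. Let $F$ be its empirical frequency in block $a$, and let $f$ be its probability under the stated law. Then $F^2$ is the conditional probability that both $i$ and $i'$ take this value. Lemma D.3, with $m\to\infty$, shows that $\mathrm EF^2$ and $\mathrm E[Ff]$ both equal $\mathrm Ef^2+o(1)$. Hence $\mathrm E(F-f)^2\to0$. Together with tightness and the previous paragraph, this gives convergence in total variation. ∎

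*Proof of Theorem 3.1.* By Lemma D.1, a candidate of larger degree has a larger value of $\mu_x$. So the hubs are nodes of highest degree.

Consider a node $i$ that satisfies Lemma D.2 and the bound on the counts in Lemma D.3(b), and has $t_k(i)\le t_0+m\le L$. The terms with $t>t_k(i)$ in Lemma D.2 sum to at most
$$D_k^{-t_k(i)/2}\,\Delta^{1/4}d^m\sum_{j\ge1}\big(d/\sqrt{D_k}\big)^j=o\big(D_k^{-t_k(i)/2}\big).$$
The additive error is also negligible, since $D_k^{-t_k(i)/2}\ge(\Delta+2)^{-L/2}\ge\xi e^{-C\ell}$. This gives the formula at $i$.

By the proof of Theorem 3.2, the nodes that are connected to a hub but fail these conditions have expected fraction at most $\varepsilon_m+o(1)$. Let $m\to\infty$ slowly. ∎

*Proof of Theorem 3.3.* By Theorem 3.2, the nonzero rows make up a fraction $\mathrm P(W>0)+o_P(1)$ of each block. By Theorems 2.5 and 3.1, all but $o(n)$ of them satisfy
$$\hat\theta_{ik}=\frac{N_k(i)\,D_k^{-t_k(i)/2}}{\sum_jN_j(i)\,D_j^{-t_j(i)/2}}+o(1).$$

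If $\tau\to0$, then $\omega_{ak}\to1$ for all $a$ and $k$. The laws in Theorem 3.2 for different blocks are then within $o(1)$ in total variation. This proves (a).

Suppose the $D_k$ are equal. They tend to infinity while the counts $N_k(i)$ are tight, so only the nearest hubs contribute in the limit. The membership vector is thus asymptotically the first nonzero vector $(\Xi_{k,t})_{k\le K}$, divided by its sum $J$. Independent Poisson variables are multinomial given their sum, which gives the stated law and its mean.

Finally, for every $W>0$ some level has total mean $u\in[1,d)$. That level is the first nonzero one and has sum $j$ with probability $e^{-ud/(d-1)}u^j/j!$. So $\mathrm P(J=1)$ and $\mathrm P(J=2)$ are bounded away from zero. The same is true of every $p_{ak}$, and the last claim follows. ∎
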